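# Nonlinear Autoencoders Produce Aligned Latent Spaces from Random Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Autoencoders trained from ordinary random weights have been observed to align semantic directions in their latent space, but existing proofs of this effect build the alignment into the initialization. We prove that training creates it. For data made of a low-dimensional signal and high-dimensional Gaussian noise, we determine the gradient flow of an over-parameterized ReLU or leaky ReLU autoencoder from random initialization, including the PyTorch default. The width may be proportional to the dimension $d$ or much larger, and the sample size need only grow faster than $d$. If the data have nonzero mean, the encoder stretches one direction by a factor of order $\sqrt d$, and all vectors positively correlated with that direction become asymptotically parallel. At proportional width this holds at all but finitely many training times, and the stretching does not fade. It is absent for linear networks and for centered data.

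## 1 Introduction

A latent space is *aligned* when a semantic shift, such as applying a drug to a cell, moves different embedded points in nearly the same direction. Trained autoencoders produce such spaces on gene expression data without being asked to [2, 3].

Jain, Radhakrishnan and Uhler [1] explained alignment through stretching: an encoder that magnifies one direction makes the vectors correlated with it more nearly parallel. Their theorems initialize the encoder with a matrix computed from the data, which is already stretched, and their nonlinear theorem concerns two training points. The nonlinear networks in which alignment was observed start from random weights. They therefore asked which initializations guarantee alignment, pointing to the PyTorch default, and whether alignment can be analyzed in wide networks that learn features.

We address both questions in a high-dimensional signal-plus-noise model. Our main finding is that a rectifying activation and a nonzero data mean together produce stretching that grows with the dimension. We make three contributions.

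1. We determine the high-dimensional training dynamics of a randomly initialized nonlinear autoencoder with both layers trained (Theorem 1). The network follows a linear autoencoder with a self-generated gain and weight decay, plus one vector shared by all neurons. For the population loss, the error is bounded in Frobenius norm independently of dimension and width.
2. We prove that the shared vector moves away from zero if and only if the activation is nonlinear and the mean is nonzero. This includes the maximal update ($\mu$P) scaling. At proportional width, the vector stays bounded away from zero as training time tends to infinity (Theorem 2).
3. We deduce that latent cosine similarities tend to 1 (Theorem 3). We apply this to the Gaussian mixture of [1], and show that the stretched direction can be orthogonal to the top singular vector of the data.

## 2 Related Work

Three works on the dynamics of nonlinear autoencoders are closest to ours. All treat centered data.

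Nguyen [4] derived a mean field limit for tied weights at width polynomial in $d$, and conjectured that width $\gg d$ suffices. Theorem 1 gives the counterpart of this conjecture for untied weights and gradient flow, and also identifies the different limit at proportional width. Refinetti and Goldt [5] derived heuristic equations for finitely many neurons. They observed that trained biases push ReLU units toward their linear region, and our shared vector acts much like such a bias. Shevchenko et al. [6] studied proportional width with odd activations. Their convergence theorems concern isotropic data and width at most $d$, with normalized encoder rows and a decoder that is tied or solved for exactly. High-dimensional gradient flows have also been studied recently for tied linear autoencoders [7] and quadratic networks [8].

Other works have found effects of uncentered inputs. Shvetsov et al. [9] showed that ReLU pre-activations drift downward at the start of training, which agrees with the sign in Theorem 2(b). Simon et al. [10] showed that a large mean kills sparse autoencoder features at initialization. Neither determines the trained encoder.

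We borrow several ideas. Replacing an activation by a linear term plus noise is the Gaussian equivalence principle for random features [11, 12]. Rank-one spikes in trained weights are known after one gradient step in supervised learning [13]. Our conservation law is a form of balancedness [14], and our comparison with a regular approximate solution is in the spirit of weak–strong stability [15]. What carries Gaussian equivalence along the whole trajectory is the stability estimate in Lemmas 5 and 6.

## 3 Producing Stretching through Rectification

We start with intuition from a single neuron. Let $\phi(z)=\max(z,\alpha z)$ with $\alpha\in[0,1]$, so that $\alpha=0$ is the ReLU and $\alpha=1$ is linear. Let $G$ be standard normal with distribution function $\Phi$ (proof in Appendix A).

**Lemma 1.** *We have $\phi(z+G)=\mathbb E\phi(z+G)+\kappa(z)G+\eta$, where*
$$\kappa(z)=\alpha+(1-\alpha)\Phi(z)$$
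*and $\eta$ is centered and uncorrelated with $G$. Its variance $\nu(z)$ is even, and positive if $\alpha<1$. On $\mathbb R$, the functions $\kappa',\nu,\nu'$ decay faster than any power. Both $\kappa$ and $\nu$ are entire, with $|\kappa(z)|^2+|\nu(z)|\le C(1+|z|)^4e^{(\operatorname{Im}z)^2}$.*

A neuron with offset $z$ is thus a linear unit with gain $\kappa(z)$ and noise level $\nu(z)$. Since $\kappa'(0)>0=\nu'(0)$ for $\alpha<1$, a small offset changes the gain without changing the noise to first order. If the data have a mean, a neuron acquires an offset by tilting its weights along the mean.

In high dimension all neurons face nearly the same problem, so they should all tilt the same way. A common tilt adds a large rank-one matrix to the encoder. The next section makes this precise.

## 4 Alignment with Randomly Initialized Autoencoders

### 4.1 Autoencoder Preliminaries

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. We set $\tau=\frac1d\operatorname{tr}$, and $\mathbf 1\in\mathbb R^h$ is the all-ones vector.

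**Definition 1 (Training).** Let $f(x)=A\phi(Bx)$, where $A\in\mathbb R^{d\times h}$ has columns $a_j$ and $B\in\mathbb R^{h\times d}$ has rows $b_j$. Let $\mathbb E_n$ be the average over $n$ independent samples, with $\mathbb E_\infty=\mathbb E$. With $r=x-f(x)$, gradient flow on $L_n=\frac12\mathbb E_n|r|^2$ is
$$\dot A=\mathbb E_n[r\,\phi(Bx)^T],\qquad \dot B=\mathbb E_n[DA^Tr\,x^T],\qquad D=\operatorname{diag}(\phi'(b_j\cdot x)).\tag{1}$$
At a kink, $\phi'$ may take any value in $[\alpha,1]$. Our results hold for every absolutely continuous solution. As in [1, 2], the embedding of $x$ is $Bx$.

**Definition 2 (Random Initialization).** The entries of $\sqrt h\,A(0)/\sigma_A$ and $\sqrt h\,B(0)/\sigma_B$ are i.i.d. and independent of the data. They are either standard normal or uniform on $[-\sqrt3,\sqrt3]$. The scales satisfy $0<\sigma_A<\sigma_B$, and may depend on $d$ if they converge to such a pair.

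**Definition 3 (Data).** Let $x=y+\xi$ with $y$ and $\xi$ independent.

- The signal $y$ lies in a subspace $S\cong\mathbb R^k$ of fixed dimension. Its law is fixed and sub-Gaussian, and its projections on unit vectors of $S$ have uniformly bounded densities. Its mean is $\mu$.
- The noise $\xi\sim\mathcal N(0,\Sigma)$ lies in $S^\perp$. The eigenvalues of $\Sigma$ on $S^\perp$ lie in a fixed compact subset of $(0,\infty)$, and their empirical distribution converges.

For example, $y$ may be any finite mixture of nondegenerate Gaussians. Throughout, $d\to\infty$, the width $h$ is at most polynomial in $d$, and
$$\gamma:=d/h\to\gamma_*\in[0,1),\qquad n/d\to\infty\quad(n=\infty\text{ is allowed}).$$

For $\gamma_*>0$, Definition 2 includes the PyTorch default, which has uniform entries with $\sigma_A^2=1/3$ and $\sigma_B^2=1/(3\gamma)$. For $\gamma_*=0$ it is the $\mu$P scaling [16], because $\phi$ is positively homogeneous.

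### 4.2 Training Dynamics of Nonlinear Autoencoders

The limiting model has a decoder $V\in\mathbb R^{d\times h}$, an encoder $W\in\mathbb R^{h\times d}$ and a shared vector $\beta\in S$. Put
$$p=\tau(VV^T),\quad q=\tau(W\Sigma W^T),\quad g=\tau(VW\Sigma),\quad m=\tau(VW\Sigma W^TV^T),$$
$$\zeta=\beta/\sqrt q,\qquad \kappa_1=\mathbb E\kappa(\zeta\cdot y),\quad\kappa_2=\mathbb E[\kappa(\zeta\cdot y)^2],\quad\nu_1=\mathbb E\nu(\zeta\cdot y),$$
$$\ell=\tfrac12\tau(\Sigma)-\kappa_1g+\tfrac12\kappa_2m+\tfrac12\gamma\nu_1pq.\tag{2}$$
We have $\ell\ge0$, since $g^2\le\tau(\Sigma)m$ and $\kappa_1^2\le\kappa_2$.

**Definition 4 (Reduced Flow).** Let $\Pi$ be the orthogonal projection onto $S^\perp$. Start from $V(0)=\Pi A(0)$, $W(0)=B(0)\Pi$ and $\beta(0)=0$, and solve $\dot V=-d\nabla_V\ell$, $\dot W=-d\nabla_W\ell$, $\dot\beta=-\nabla_\beta\ell$. Explicitly,
$$\dot V=XW^T-\lambda_1V,\qquad\dot W=V^TX-\lambda_2W\Sigma,\qquad\dot\beta=-q^{-1/2}\nabla_\zeta\ell,\tag{3}$$
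where $\nabla_\zeta$ is taken at fixed $p,q,g,m$, and
$$X=(\kappa_1I-\kappa_2VW)\Sigma,\qquad\lambda_1=\gamma\nu_1q,\qquad\lambda_2=\gamma\nu_1p-q^{-1}\zeta\cdot\nabla_\zeta\ell.$$

**Theorem 1.** *Fix $T<\infty$. With probability tending to one, the reduced flow exists on $[0,T]$, and $\|V\|,\|W\|,|\beta|,1/q$ are bounded there by a constant. Moreover,*
$$\sup_{t\le T}\Big(\|A-V\|_F^2+\big\|B-W-\sqrt\gamma\,\mathbf 1\beta^T\big\|_F^2\Big)=O_{\mathbb P}\Big(1+d\sqrt{d/n}\Big),$$
*and $\int_0^T|L_n/d-\ell|\,dt\to0$ in probability.*

The proof is in Appendices B and C.

**Remarks.** The squared Frobenius norms of the weights are of order $d$, so the relative error vanishes whenever $n\gg d$. The last term of (2) is the noise of Lemma 1. It acts as weight decay and disappears when $h\gg d$. The matrix $\sqrt\gamma\,\mathbf 1\beta^T$ has norm $\sqrt d\,|\beta|$, while $\|W\|$ stays bounded. The question is therefore whether $\beta$ is nonzero.

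### 4.3 Stretching in Over-parameterized Nonlinear Autoencoders

We answer this question for the limit of the reduced flow (proof in Appendix D).

**Theorem 2.** *The functions $\beta,p,q,g,m,\ell$ converge in probability, uniformly on bounded intervals, to deterministic real-analytic functions on $[0,\infty)$. The limit $\beta_*$ of $\beta$ has the following properties.*

*(a) If $\alpha=1$ or $\mu=0$, then $\beta_*\equiv0$.*

*(b) If $\alpha<1$ and $\mu\ne0$, then the zeros of $\beta_*$ are isolated. When $\gamma_*>0$, $\dot\beta_*(0)$ is a negative multiple of $\mu$. When $\gamma_*=0$, $\dot\beta_*(0)=0$ and $\ddot\beta_*(0)$ is a positive multiple of $\mu$.*

*(c) If $\alpha<1$, $\mu\ne0$ and $\gamma_*>0$, then $\liminf_{t\to\infty}|\beta_*(t)|>0$. In particular, $\beta_*$ has finitely many zeros.*

*(d) Every orthogonal map of $S$ that preserves the law of $y$ fixes $\beta_*(t)$.*

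**Remarks.** There is no threshold on the size of $\mu$. Part (c) comes from a conflict between two forces. Near $\beta=0$, weight decay holds the linear part of the network below its best scale. A tilt recovers some of that scale at no first-order cost in noise, so the flow cannot come to rest there.

### 4.4 Aligning Latent Spaces from Random Initialization

Theorems 1 and 2 give our main result (proof in Appendix E).

**Theorem 3.** *Let $\alpha<1$ and $\mu\ne0$. There is a deterministic discrete set of times, finite if $\gamma_*>0$, such that the following holds at every other time $t$. The two largest singular values of the encoder satisfy, in probability,*
$$\sigma_1(B(t))/\sqrt d\to|\beta_*(t)|>0,\qquad\sigma_2(B(t))/\sqrt d\to0.$$
*For each $\varepsilon>0$, uniformly over unit vectors $u_1,u_2\in\mathbb R^d$ with $\beta_*(t)\cdot u_i\ge\varepsilon$,*
$$1-\cos\big(B(t)u_1,B(t)u_2\big)=O_{\mathbb P}\Big(1/d+\sqrt{d/n}\Big).$$
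*If instead $\alpha=1$ or $\mu=0$, then $\|B(t)\|=o_{\mathbb P}(\sqrt d)$ for every $t$, and $\|B(t)\|=O_{\mathbb P}(1)$ when $n\ge d^3$.*

**Remarks.** Replacing $u_i$ by $-u_i$ covers pairs negatively correlated with $\beta_*(t)$. The matrix $B(0)$ asymptotically preserves the cosine of any deterministic pair, so all of this alignment comes from training.

## 5 Applications

### 5.1 Alignment in a Gaussian Mixture

Let $y$ be the mixture from [1, Corollary 1]. It has equal weights, means $e_1,e_2\in\mathbb R^2$, and covariances
$$\begin{bmatrix}c+2&1\\1&2\end{bmatrix},\qquad\begin{bmatrix}2&1\\1&c+2\end{bmatrix},\qquad c>0.$$
The two major axes have positive coordinates and cosine $2/\sqrt{c^2+4}$. Swapping the coordinates preserves the law of $y$, so $\beta_*$ is parallel to $(1,1)$ by Theorem 2(d). By Theorem 3, a ReLU autoencoder of proportional width with default initialization drives the cosine of the axes to 1 at all but finitely many times.

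### 5.2 Alignment of Perturbation Signatures

Let $y\sim\mathcal N(\mu,\Sigma_y)$, where $\mu\ne0$ is an eigenvector of the positive definite matrix $\Sigma_y$. Negating the component of $y$ orthogonal to $\mu$ preserves its law, so $\beta_*$ is parallel to $\mu$. Let $u_1,u_2$ be the signatures of a drug in two cell types. If their cosines with $\mu$ have the same sign and are bounded away from zero, their embeddings become parallel, whatever their other components are.

The stretched direction need not be the top singular vector of the data. Take $\mu=e_1$ and $\Sigma_y=\operatorname{diag}(1,\lambda)$ with $\lambda>\max(2,\sup_d\|\Sigma\|)$. The top eigenvector of $\mathbb Exx^T$ is $e_2$, but the encoder stretches $e_1$. The two directions agree when the mean dominates the second moment, and we then recover the picture proposed in [1].

## 6 Conclusion

We determined the high-dimensional dynamics of over-parameterized rectified autoencoders and showed that they align their latent space from random initialization. The cause is a tilt shared by all neurons, which requires both nonlinearity and uncentered data.

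Our results concern gradient flow, Gaussian noise, and a signal of fixed dimension and size. They take $d\to\infty$ before $t\to\infty$, and we have not determined the final value of the loss. Natural next steps are non-Gaussian noise, means that grow with $d$, and adaptive optimizers.

## A Proof of Lemma 1: Gain and Noise of a Neuron

Gaussian integration by parts gives $\mathbb E[G\phi(z+G)]=\mathbb E\phi'(z+G)=\kappa(z)$. Since $\phi(z)=\alpha z+(1-\alpha)z_+$, direct integration gives
$$\nu=(1-\alpha)^2\big[(1+z^2)\Phi+z\Phi'-(z\Phi+\Phi')^2-\Phi^2\big].$$
The variables $(z+G)_+$ and $(-z-G)_+$ differ by an affine function of $G$, so $\nu$ is even. It is positive for $\alpha<1$ because $\phi$ is not affine. The formula shows the decay of $\nu,\nu'$ as $z\to-\infty$, and evenness gives it as $z\to+\infty$. The complex bound follows from $|\Phi'(z)|\le e^{(\operatorname{Im}z)^2/2}$ by integrating vertically from the real axis. ∎

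## B Bounds for the Reduced Flow

In Appendices B and C, constants $c,C>0$ may depend on $T$ and on the constants in Definitions 2 and 3, but not on $d,h,n$. We use four standard facts.

- **(F1)** An $N\times N'$ matrix with i.i.d. standardized sub-Gaussian entries has all singular values within $C\sqrt{N'}$ of $\sqrt N$, with probability $1-2e^{-cN'}$ [17, Theorem 5.39]. If $N'\le(1-c)N$, they are at least $c'\sqrt N$ with probability $1-2e^{-c'N}$ [18].
- **(F2)** A 1-Lipschitz function of independent standard normal variables, minus its mean, has sub-Gaussian norm at most $C$ [19, Chapter 1]. The same holds for uniform variables, which are Lipschitz images of normal ones.
- **(F3)** If $z\in\mathbb R^d$ has sub-Gaussian norm at most $C$ and $n\ge d$, every moment of $\|\mathbb E_nzz^T\|$ is bounded [17, Remark 5.40].
- **(F4)** If each $\Psi_x:\mathbb R\to\mathbb R$ is 2-Lipschitz and vanishes at 0, then symmetrization and contraction [19, Lemma 6.3, Theorem 4.12] give
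$$\mathbb E\sup_{|v|\le a}\big|(\mathbb E_n-\mathbb E)\Psi_x(v\cdot z(x))\big|\le Ca\sqrt{\mathbb E|z(x)|^2/n}.$$

Let $M=[V^T\mid W]\in\mathbb R^{h\times2d}$ have rows $M_j$, and let $s=\tau(W^TW)$. The flow preserves $\Pi V=V$ and $W\Pi=W$, so $cs\le q\le Cs$. From (3),
$$\tfrac12\dot p=\kappa_1g-\kappa_2m-\gamma\nu_1pq,\qquad\tfrac12\dot s=\kappa_1g-\kappa_2m-\lambda_2q,\qquad\beta\cdot\dot\beta=\lambda_2q-\gamma\nu_1pq.\tag{4}$$
Hence
$$s+|\beta|^2-p=s(0)-p(0).\tag{5}$$

Let $\Omega$ be the event on which
$$\|A(0)\|,\|B(0)\|\le C,\quad\max_j|M_j(0)|\le C\sqrt\gamma,\quad s(0)-p(0)\ge c,\quad\sum_{i>d}\sigma_i(M(0))^2\ge cd.$$
For suitable constants independent of $T$, we have $\mathbb P(\Omega)\to1$. The first three conditions follow from (F1), (F2) and $\sigma_A<\sigma_B$. For the last, apply (F1) to the first $\lfloor(1+c)d\rfloor$ columns of $[A(0)^T\mid B(0)]$, after rescaling them. This is possible because $\gamma_*<1$. The matrix $M(0)$ differs from $[A(0)^T\mid B(0)]$ by rank at most $2k$.

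**Lemma 2.** *On $\Omega$ the reduced flow exists for all time, and $\|V(t)\|^2\le\|V(0)\|^2+t\|\Sigma\|/2$. For $t\le T$,*
$$\|V\|,\ \|W\|,\ |\beta|,\ 1/q,\ |\lambda_1|,\ |\lambda_2|\le C,\qquad|M_j|,\ |\dot M_j|\le C\sqrt\gamma.$$

*Proof.* Work on the part of $[0,T]$ where the solution exists with $q>0$. For a unit vector $v$, put $u=(VW)^Tv$. Then
$$\tfrac{d}{dt}|V^Tv|^2\le2\kappa_1v^T\Sigma u-2\kappa_2u^T\Sigma u\le\|\Sigma\|/2.$$
This bounds $\|V\|$ and $p$. Equation (5) then bounds $s,q,|\beta|$ and $\lambda_1$.

The variable $\zeta\cdot y$ has density at most $C/|\zeta|$, and $z\kappa'(z)$ and $z\nu'(z)$ are bounded and integrable. Hence
$$|\zeta\cdot\nabla\kappa_1|+|\zeta\cdot\nabla\kappa_2|+|\zeta\cdot\nabla\nu_1|\le C/(1+|\zeta|).$$
Since $|g|\le C\sqrt{pq}$ and $m\le\|V\|^2q$, we obtain
$$|\lambda_2|\le C+\frac{C\sqrt p}{\sqrt q+|\beta|}\le C,$$
where the last step uses $p\le s+|\beta|^2$. The equation for $W$ is now affine with bounded coefficients, so $\|W\|\le C$.

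Next, (3) can be written as
$$\dot M=MH,\qquad H=\begin{bmatrix}-\lambda_1I&X\\X^T&-\lambda_2\Sigma\end{bmatrix},\qquad\|H\|\le C.$$
This gives the row bounds and $\sigma_i(M(t))\ge e^{-Ct}\sigma_i(M(0))$. The matrix $[V^T\mid0]$ has rank at most $d$, so the Eckart–Young theorem gives
$$\|W\|_F^2\ge\sum_{i>d}\sigma_i(M)^2\ge cd.$$
Thus $q\ge c$, and the solution extends to $[0,T]$. ∎

Define the $h\times h$ matrices $P=V^TV$, $Q=W\Sigma W^T$ and $R=W\Sigma V$. The values of $\tau$ on $P,Q,R,PQ$ are $p,q,g,m$.

**Lemma 3.** *Let $t\le T$ and $N\in\{P,Q,R,PQ\}$. Conditionally on $\Omega$, each entry of $N-\gamma\tau(N)I$ has sub-Gaussian norm at most $C\gamma/\sqrt d$.*

*Proof.* Compare two solutions started in $\Omega$, and write $\delta$ for differences. The scalars $p,q,g,m$ differ by at most $C\|\delta M\|_F/\sqrt d$. The scalar coefficients in (3), and $\dot\beta$, are Lipschitz in $(\beta,p,q,g,m)$ on the range given by Lemma 2. These coefficients multiply matrices of Frobenius norm at most $C\sqrt d$. Grönwall's inequality for $\|\delta M\|_F^2+d|\delta\beta|^2$ therefore gives $\|\delta M(t)\|_F\le C\|\delta M(0)\|_F$.

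Each $N_{jl}$ has the form $M_jYM_l^T$, where the blocks of $Y$ are $0$, $I$, $\Sigma$ or $VW\Sigma$. By the row bounds, $N_{jl}$ is $C\sqrt\gamma$-Lipschitz in $M(0)$ on $\Omega$. In the standardized entries, its Lipschitz constant is $C\sqrt{\gamma/h}=C\gamma/\sqrt d$. Extend it off $\Omega$ with the same constant and apply (F2). Since $\mathbb P(\Omega)\ge1/2$, it is conditionally sub-Gaussian at this scale about its conditional mean.

The initial law and $\Omega$ are invariant under signed permutations of the neurons, and the reduced flow commutes with them. So the off-diagonal conditional means vanish, and the diagonal ones are equal. The claim follows because $\gamma\tau(N)$ is the average of the diagonal entries. ∎

The functions $Q_{jl}/\gamma$ and $q$ are $C$-Lipschitz in time. A union bound over the entries and a fixed time grid shows that, with probability tending to one,
$$\max_{j,l}\big|(Q/\gamma-qI)_{jl}\big|\le q/4\quad\text{for all }t\le T.\tag{6}$$

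## C Proof of Theorem 1: Gradient Flow Analysis for Nonlinear Autoencoders

We condition on $\Omega$ and (6), which involve only the initialization. Write $Y=O_*(a)$ if every moment of $Y/a$ is bounded, uniformly in $d$, $t\le T$ and neuron indices. Such bounds can be added and multiplied. Expectations of functions of $x$ hold the weights fixed, and $\mathbf E$ averages over the initialization and the sample.

### C.1 An approximate solution

Define
$$\bar A=V(I-\mathbf 1\mathbf 1^T/h),\qquad\bar B=W+\sqrt\gamma\,\mathbf 1\beta^T.$$
Let $\bar a_j,\bar b_j,\bar r,\bar D$ be the quantities of Definition 1 at these weights. By Lemma 2,
$$\|\bar A-V\|_F+\|\dot{\bar A}-\dot V\|_F\le C,\qquad|\bar a_j|+|\bar b_j|\le C\sqrt\gamma.\tag{7}$$
Put
$$\psi(y)=\mathbb E[\phi(\bar Bx)\mid y],\qquad\rho(x)=\xi-V\big(\phi(\bar Bx)-\psi(y)\big).$$
Given $y$, both $\rho$ and $\phi(\bar Bx)-\psi$ are centered and $C$-Lipschitz in $\xi$. By (F2), they have sub-Gaussian norm at most $C$.

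We claim that
$$\mathbb E|\bar r-\rho|^2=O_*(1).\tag{8}$$
Indeed, $\bar r-\rho=y+(V-\bar A)(\phi(\bar Bx)-\psi)-\bar A\psi$, and the first two terms have bounded second moments. Each $\psi_j$ is the same 1-Lipschitz function of $\sqrt{Q_{jj}}$. Since $\bar A\mathbf 1=0$, Lemma 3 gives
$$|\bar A\psi|^2\le C\sum_j\big(\sqrt{Q_{jj}}-\sqrt{\gamma q}\big)^2=O_*(h\gamma/d)=O_*(1).$$

**Lemma 4.** *We have*
$$\big\|\dot V-\mathbb E[\rho\,\phi(\bar Bx)^T]\big\|_F^2+\big\|\dot{\bar B}-\mathbb E[\bar DV^T\rho\,x^T]\big\|_F^2=O_*(1).$$

*Proof.* Regard $\mathcal L=\frac12\mathbb E|\rho|^2$ as a function of $V$ and of a general encoder with rows $w_j+\sqrt\gamma\beta_j$, where $w_j\in S^\perp$ and $\beta_j\in S$. Since $\mathbb E[\rho\mid y]=0$, derivatives of $\psi$ do not contribute to its gradient. The two expectations in the lemma are therefore the negative gradients of $\mathcal L$ at $\beta_1=\dots=\beta_h=\beta$.

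Put $q_j=Q_{jj}/\gamma$, $\omega_j=(\beta_j,q_j)$ and $z_j=\beta_j\cdot y/\sqrt{q_j}$, and define
$$K_1(\omega_j)=\mathbb E\kappa(z_j),\quad K_2(\omega_j,\omega_l)=\mathbb E[\kappa(z_j)\kappa(z_l)],\quad K_3(\omega_j)=q_j\mathbb E\nu(z_j).$$
Given $y$, activation $j$ has variance $Q_{jj}(\kappa(z_j)^2+\nu(z_j))$, and its covariance with $\xi$ is $\kappa(z_j)\Sigma w_j$.

For $j\ne l$, the conditional covariance of activations $j$ and $l$ is $\gamma$ times a function of $(\beta_j\cdot y,\beta_l\cdot y,q_j,q_l,Q_{jl}/\gamma)$. On (6), the underlying bivariate Gaussian is uniformly nondegenerate. Differentiating its density shows that this function is smooth, with derivatives polynomially bounded in $y$. When the last argument is zero the function vanishes, and its derivative in that argument is $\kappa(z_j)\kappa(z_l)$ by Gaussian integration by parts. Taylor's formula gives
$$\begin{aligned}\mathcal L={}&\tfrac12\operatorname{tr}\Sigma-\sum_jK_1(\omega_j)R_{jj}+\tfrac12\sum_{j,l}K_2(\omega_j,\omega_l)P_{jl}Q_{jl}+\tfrac\gamma2\sum_jK_3(\omega_j)P_{jj}\\&+\tfrac1{2\gamma}\sum_{j\ne l}K_4(\omega_j,\omega_l,Q_{jl}/\gamma)P_{jl}Q_{jl}^2,\end{aligned}\tag{9}$$
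where all $K_i$ are smooth and have bounded derivatives on the relevant range.

Differentiate (9), treating $P,Q,R$ and the $\omega_j$ as independent variables. With $\omega=(\beta,q)$, Lemma 3 gives $|\omega_j-\omega|=O_*(d^{-1/2})$, and $P_{jl},Q_{jl}=O_*(\gamma d^{-1/2})$ for $j\ne l$. Consequently
$$\partial_R\mathcal L=-\kappa_1I+\mathcal E_1,\qquad2\partial_P\mathcal L=\kappa_2Q+\lambda_1I+\mathcal E_2,\qquad2\partial_Q\mathcal L=\kappa_2P+\mathcal E_3,$$
where each $\mathcal E_i$ has diagonal entries $O_*(d^{-1/2})$ and off-diagonal entries $O_*(\gamma/d)$. Use the row bounds for the diagonal part and $\|M\|\le C$ for the rest. This gives
$$\|\mathcal E_iM\|_F^2=O_*(h\gamma/d+h^2\gamma^2/d^2)=O_*(1).\tag{10}$$

We also have $\sum_l|P_{jl}Q_{jl}|=O_*(\gamma)$ and $\gamma^{-1}\sum_{l\ne j}|P_{jl}|Q_{jl}^2=O_*(\gamma d^{-1/2})$. Replacing each $\omega_l$ by $\omega$ term by term, and using Lemma 3 again,
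$$\begin{aligned}\partial_{\omega_j}\mathcal L&=-\nabla K_1(\omega)R_{jj}+\nabla_1K_2(\omega,\omega)(PQ)_{jj}+\tfrac\gamma2\nabla K_3(\omega)P_{jj}+O_*(\gamma d^{-1/2})\\&=\gamma\,\partial_\omega\ell+O_*(\gamma d^{-1/2}).\end{aligned}\tag{11}$$
Here $\partial_\omega\ell=(-\dot\beta,\lambda_2/2)$ is taken at fixed $p,g,m$.

By the chain rule,
$$\nabla_V\mathcal L=2V\partial_P\mathcal L+\Sigma W^T\partial_R\mathcal L,$$
$$\nabla_W\mathcal L=2\partial_Q\mathcal L\,W\Sigma+\partial_R\mathcal L\,V^T\Sigma+\tfrac2\gamma\operatorname{diag}(\partial_{q_j}\mathcal L)\,W\Sigma.$$
By (10) and (11), these equal $-\dot V$ and $-\dot W$ up to squared Frobenius error $O_*(1)$. The $S$-component of the gradient in row $j$ is
$$\gamma^{-1/2}\partial_{\beta_j}\mathcal L=-\sqrt\gamma\,\dot\beta+O_*(\sqrt{\gamma/d}).$$
The $h$ squared errors again sum to $O_*(1)$. ∎

Now set $J_A=\mathbb E_n[\rho\,\phi(\bar Bx)^T]$ and $J_B=\mathbb E_n[\bar D\bar A^T\rho\,x^T]$. By (7), replacing $V$ by $\bar A$ in Lemma 4 costs $O(1)$, since $\|\mathbb Ezx^T\|_F^2\le C\mathbb E|z|^2$ for any random vector $z$. The reduced flow is independent of the sample, and each summand in $J_A,J_B$ has mean squared norm at most $Cd^2$. Thus
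$$\mathbf E\big[\|\dot{\bar A}-J_A\|_F^2+\|\dot{\bar B}-J_B\|_F^2\big]\le C(1+d^2/n).\tag{12}$$

### C.2 Stability

Let $\delta A=A-\bar A$, $\delta B=B-\bar B$ and $\Delta=\|\delta A\|_F^2+\|\delta B\|_F^2$. Define
$$\Lambda=1+\|A\|+\|\bar A\|+\|\mathbb E_nxx^T\|^{1/2}+\|\mathbb E_n\rho\rho^T\|^{1/2},$$
$$F_{j,n}(v)=\mathbb E_n\big[\,|\bar a_j\cdot\rho|\,(2|v\cdot x|-|\bar b_j\cdot x|)_+\big].$$
The quantity $\Lambda$ does not contain $\|B\|$, which is of order $\sqrt d$ once the encoder is stretched.

**Lemma 5.** *For almost every $t$,*
$$\langle\dot A-J_A,\delta A\rangle+\langle\dot B-J_B,\delta B\rangle\le-\tfrac12\mathbb E_n|r-\bar r|^2+\tfrac12\mathbb E_n|\bar r-\rho|^2+C\Lambda^4\Delta+\sum_jF_{j,n}(\delta b_j).$$

*Proof.* Put
$$u=\delta A\,\phi(Bx)+AD\,\delta B\,x,\qquad\bar u=\delta A\,\phi(\bar Bx)+\bar A\bar D\,\delta B\,x.$$
By (1), the left side equals $\mathbb E_n[(r-\rho)\cdot u]+\mathbb E_n[\rho\cdot(u-\bar u)]$.

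For the first term, write $u=\bar r-r+e$, where
$$e=AD\,\delta B\,x-\bar A\big(\phi(Bx)-\phi(\bar Bx)\big),\qquad|e|\le\Lambda|\delta B\,x|.$$
Expanding and applying Young's inequality,
$$\begin{aligned}(r-\rho)\cdot u&=-|\bar r-r|^2+(\bar r-r)\cdot(\bar r-\rho-e)+(\bar r-\rho)\cdot e\\&\le-\tfrac12|\bar r-r|^2+\tfrac12|\bar r-\rho|^2+\tfrac12|e|^2.\end{aligned}$$
Moreover, $\mathbb E_n|e|^2\le\Lambda^4\Delta$.

For the second term,
$$u-\bar u=\delta A\big(\phi(Bx)-\phi(\bar Bx)+D\,\delta B\,x\big)+\bar A(D-\bar D)\,\delta B\,x.$$
The first part contributes at most $2\mathbb E_n[|\delta A^T\rho|\,|\delta B\,x|]\le\Lambda^2\Delta$. In the second part, $D_{jj}\ne\bar D_{jj}$ forces $|\bar b_j\cdot x|\le|\delta b_j\cdot x|$, and then $|\delta b_j\cdot x|\le2|\delta b_j\cdot x|-|\bar b_j\cdot x|$. So neuron $j$ contributes at most $F_{j,n}(\delta b_j)$. ∎

**Lemma 6.** *For all $v\in\mathbb R^d$, $F_{j,n}(v)\le C\Lambda^2|v|^2+Z_j$, where $Z_j\ge0$ does not depend on $v$ and $\mathbf EZ_j\le C\gamma\sqrt{d/n}$.*

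*Proof.* We first show that $F_{j,\infty}(v)\le C|v|^2$. This inequality is unchanged when $\bar a_j,\bar b_j,v$ are all divided by $\sqrt\gamma$. By (6) and (7), we may therefore work with vectors $a,b$ satisfying $|a|,|b|\le C$ and $b^T\Sigma b\ge c$.

Let $e=\Sigma b/(b^T\Sigma b)$, so that $|e|\le C$. Cauchy–Schwarz gives the bound $C|v|$, which suffices if $|v||e|>1/4$. Assume instead that $|v||e|\le1/4$.

The Gaussian variable $b\cdot\xi$ is independent of $x'=x-(b\cdot\xi)e$. The point $x^0=x-(b\cdot x)e=x'-(b\cdot x')e$ is a function of $x'$. We have
$$2|v\cdot x|-|b\cdot x|\le2|v\cdot x^0|-\tfrac12|b\cdot x|,\qquad|a\cdot\rho(x)|\le|a\cdot\rho(x')|+C|b\cdot\xi|.$$
Condition on $x'$ and integrate over $b\cdot\xi$. Its density at $z$, multiplied by $1+|z|$, is bounded. Also $b\cdot x=b\cdot x'+b\cdot\xi$, and
$$\int_{\mathbb R}\big(2|v\cdot x^0|-|z|/2\big)_+\,dz=8(v\cdot x^0)^2.$$
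The expectation is therefore at most
$$C\,\mathbb E\big[(1+|a\cdot\rho(x')|)(v\cdot x^0)^2\big]\le C|v|^2.$$
The last step uses Cauchy–Schwarz, the bound $\mathbb E|a\cdot\rho(x')|^2\le C$, and the fact that $x^0$ is a bounded linear image of the sub-Gaussian vector $x$.

Return to the original scale and let $Z_j=\sup_{|v|\le\sqrt\gamma}|F_{j,n}(v)-F_{j,\infty}(v)|$. Applying (F4) with $z(x)=|\bar a_j\cdot\rho|\,x$ gives $\mathbf EZ_j\le C\gamma\sqrt{d/n}$. This proves the lemma for $|v|\le\sqrt\gamma$. For larger $v$, Cauchy–Schwarz gives $F_{j,n}(v)\le2\Lambda^2|\bar a_j||v|\le C\Lambda^2|v|^2$. ∎

### C.3 Completing the proof

For every unit vector $v$, the true flow satisfies
$$\tfrac d{dt}|A^Tv|^2=2\mathbb E_n\big[(v\cdot x-v\cdot f)(v\cdot f)\big]\le\tfrac12\mathbb E_n(v\cdot x)^2.$$
Together with (F3), this gives $\int_0^T\Lambda^4dt=O_{\mathbb P}(1)$. Lemmas 5 and 6 give
$$\dot\Delta+\mathbb E_n|r-\bar r|^2\le C\Lambda^4\Delta+CY,$$
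where
$$Y=\|\dot{\bar A}-J_A\|_F^2+\|\dot{\bar B}-J_B\|_F^2+\mathbb E_n|\bar r-\rho|^2+\sum_jZ_j.$$
By (8), (12) and $n\ge d$, we have $\mathbf EY\le C(1+d\sqrt{d/n})$. The initial differences have bounded rank and norm, so $\Delta(0)\le C$. Markov's and Grönwall's inequalities yield
$$\sup_{t\le T}\Delta+\int_0^T\mathbb E_n|r-\bar r|^2dt=O_{\mathbb P}\big(1+d\sqrt{d/n}\big).$$
With (7), this proves the estimate on the weights.

With (8), it also gives $\int_0^T\mathbb E_n|r-\rho|^2dt=o_{\mathbb P}(d)$. Given the initialization, $\frac12\mathbb E_n|\rho|^2$ has mean $\mathcal L$ and variance at most $Cd^2/n$. Finally, (9) and Lemma 3 give $\mathcal L=d\ell+O_*(\sqrt d)$. The statement about the loss follows by Cauchy–Schwarz. ∎

## D Proof of Theorem 2: Emergence and Persistence of Stretching

### D.1 The analytic limit

By Lemma 1 and the sub-Gaussian tails of $y$, the functions $\kappa_1,\kappa_2,\nu_1$ are holomorphic for $|\operatorname{Im}\zeta|<c$. Use the norm $\|V\|+\|W\|+|\beta|$. By Lemma 2, on $\Omega$ the vector field (3) is holomorphic and bounded within a fixed complex distance of the trajectory on $[0,T]$. Picard iteration then extends $\beta,p,q,g,m,s$ holomorphically to a connected neighborhood of $[0,T]$. Neither the neighborhood nor the bound depends on $d$.

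Equation (3) closes on the $d\times d$ matrices $VV^T,VW,(VW)^T,W^TW$. Each Taylor coefficient at $t=0$ is therefore a fixed polynomial in $\gamma$, $q(0)^{-1/2}$, and normalized traces of words in these matrices and $\Sigma$ at time 0. Removing $\Pi$ changes such a trace by $O(1/d)$. These traces converge in probability to constants:

- If $\gamma_*=0$, then (F1) shows that $AA^T-\sigma_A^2I$, $B^TB-\sigma_B^2I$ and $AB$ tend to zero in norm at time 0.
- If $\gamma_*>0$, we use [20, Theorem 5.4.5]. It states that independent Wigner matrices whose entries have bounded moments are asymptotically free from bounded deterministic symmetric matrices with a limiting joint distribution. In particular, normalized traces of words converge. Apply it to two Wigner matrices of size $d+h$ containing multiples of $A(0)$ and $B(0)$ as off-diagonal blocks, together with $I_d\oplus0$ and $\Sigma\oplus0$.

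Every subsequence has a further subsequence along which all Taylor coefficients converge almost surely and $\Omega$ eventually holds. Vitali's theorem gives locally uniform convergence along it, with all derivatives. The limit is determined by its Taylor coefficients, so it is deterministic and independent of the subsequence. This proves the convergence statement.

Below, scalar quantities and $\beta$ denote their limits unless stated otherwise.

### D.2 Parts (a), (b) and (d)

Since $\nu'(0)=0$, at $\zeta=0$ we have
$$\nabla\kappa_1=\kappa'(0)\mu,\qquad\nabla\kappa_2=2\kappa(0)\kappa'(0)\mu,\qquad\nabla\nu_1=0.$$
Thus, whenever $\beta=0$,
$$\sqrt q\,\dot\beta=\kappa'(0)\big(g-\kappa(0)m\big)\mu.\tag{13}$$
Given the other scalars, $\beta$ solves a smooth differential equation. If $\alpha=1$ or $\mu=0$, uniqueness gives $\beta\equiv0$, already at finite $d$. This proves (a). An orthogonal map preserving the law of $y$ preserves this equation, so uniqueness also proves (d).

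For (b), the initial values are $g(0)=0$ and $m(0)=\gamma\sigma_A^2\sigma_B^2\tau(\Sigma)$. If $\gamma>0$, then (13) shows that $\dot\beta(0)$ is a negative multiple of $\mu$. If $\gamma=0$, then $\dot\beta(0)=0$, and the norm limits in D.1 give
$$\dot m(0)=0,\qquad\dot g(0)=\kappa(0)(\sigma_A^2+\sigma_B^2)\tau(\Sigma^2)>0.$$
Differentiating the equation for $\beta$ shows that $\ddot\beta(0)$ is a positive multiple of $\mu$. In both cases $\beta$ is analytic and not identically zero, so its zeros are isolated.

### D.3 Part (c)

Constants in this subsection do not depend on time. Put $c_0=\sigma_B^2-\sigma_A^2>0$, so that (5) reads
$$s+|\beta|^2=p+c_0.\tag{14}$$
At finite $d$, we have $-\dot\ell=(\|\dot V\|_F^2+\|\dot W\|_F^2)/d+|\dot\beta|^2$. In the limit, $\ell$ is therefore nonnegative and nonincreasing, and Cauchy–Schwarz gives
$$|\dot\beta|^2\le-\dot\ell,\qquad\dot p^2\le-4p\dot\ell,\qquad\dot q^2\le-Cq\dot\ell.\tag{15}$$

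Consider times at which $|\zeta|\le1$. Then $\kappa_2,\nu_1\ge c$, so $\ell\le\ell(0)$ and $g^2\le Cm$ imply $m,|g|,pq\le C$. Equation (14) gives $q\ge c$, hence $p\le C$, and then $q\le C$. Identity (13) now holds with error $O(|\zeta|)$. Combining it with (4),
$$\frac{\kappa(0)\sqrt q}{\kappa'(0)|\mu|^2}\,\mu\cdot\dot\beta-\frac{\dot p}2=\gamma\nu(0)pq+O(|\zeta|).\tag{16}$$

**Case 1: $\liminf_{t\to\infty}p>0$.** Choose $\varepsilon\in(0,1]$ so small that the right side of (16) is at least $c$ at all late times with $|\zeta|\le\varepsilon$. At those times, (15) gives $-\dot\ell\ge c$ and $|\dot\zeta|^2\le-C\dot\ell$. Hence
$$-\dot\ell\ge c(1+|\dot\zeta|).$$
Since $\ell\ge0$, the path $\zeta$ spends finite time and has finite length in the ball of radius $\varepsilon$. It can neither stay there forever nor cross from radius $\varepsilon/2$ to radius $\varepsilon$ infinitely often. So eventually $|\zeta|>\varepsilon/2$. Then (14) gives $c_0\le(1+C\varepsilon^{-2})|\beta|^2$, as required.

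**Case 2: $\liminf_{t\to\infty}p=0$.** We first note that $\ell\ge\frac12\tau(\Sigma)$ at all times. Otherwise monotonicity and (2) would give $g\ge c$ at all late times. This is impossible, since $g^2\le Cpq\le Cp(p+c_0)$. Inserting $\ell\ge\frac12\tau(\Sigma)$ into (4) gives
$$\dot p\le-\kappa_2m-\gamma\nu_1pq.\tag{17}$$
Thus $p$ decreases to zero, and $s,q,|\beta|$ are bounded. We show that $s\to0$. Then (14) gives $|\beta|^2\to c_0$, which completes the proof.

Suppose instead that $s(t_1)\ge2s_0>0$ for arbitrarily large $t_1$. Constants may now depend on $s_0$. While $s\ge s_0$, the vector $\zeta$ is bounded, so $q,\kappa_1,\kappa_2,\nu_1\ge c$ and $m\le C$. Equations (3) and (17) give
$$\dot p\le-c(m+p),\qquad|\dot\beta|+|\lambda_2|\le C(\sqrt p+m).$$
On such an interval starting at $t_1$, $p$ decays exponentially and $\int(|\dot\beta|+|\lambda_2|)\le C\sqrt{p(t_1)}$. By (14), $s$ changes by at most $C\sqrt{p(t_1)}$. For $t_1$ large, the interval therefore never ends. So $p$ decays exponentially, $\lambda_1$ and $\lambda_2$ are bounded, and $\int_0^\infty|\lambda_2|<\infty$.

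Return to finite $d$ on a fixed interval $[0,t]$. By D.1, these bounds on $\lambda_1,\lambda_2$ hold with probability tending to one, with constants independent of $t$. From (3),
$$\tfrac d{dt}(WW^T-V^TV)=-2\lambda_2W\Sigma W^T+2\lambda_1V^TV.$$
Since $\|V\|^2\le C(1+t)$, Grönwall's inequality gives $\|W\|^2\le C(1+t)^2$. Moreover,
$$\dot g=\kappa_1\tau(\Sigma W^TW\Sigma)-\kappa_2\tau(VW\Sigma W^TW\Sigma)+\tau(VV^TX\Sigma)-\lambda_1g-\lambda_2\tau(VW\Sigma^2).$$
At late times the first term is at least $cq$. Every other term has the form $\tau(VY)$ with $\|Y\|\le C(1+t)^3$, and $|\tau(VY)|\le\sqrt p\,\|Y\|$. Passing to the limit in $d$,
$$\dot g\ge c-C(1+t)^3\sqrt p$$
for all large $t$. Hence $g\to\infty$, which contradicts $g^2\le Cpq\to0$. ∎

## E Proof of Theorem 3: Alignment after Autoencoding

Take the exceptional set to be the zero set of $\beta_*$. By Theorem 2 it is discrete, and finite if $\gamma_*>0$. By Theorem 1,
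$$\frac{B(t)}{\sqrt d}=\frac{\mathbf 1}{\sqrt h}\,\beta(t)^T+\mathcal E,\qquad\|\mathcal E\|^2=O_{\mathbb P}\Big(1/d+\sqrt{d/n}\Big).$$
Since $\beta(t)\to\beta_*(t)$, Weyl's inequality gives the statement on singular values.

With probability tending to one, $\beta(t)\cdot u\ge\varepsilon/2$ for every unit vector $u$ with $\beta_*(t)\cdot u\ge\varepsilon$. For all such $u$, the angle between $B(t)u$ and $\mathbf 1$ is $O(\|\mathcal E\|/\varepsilon)$. The triangle inequality for angles and $1-\cos\theta\le\theta^2/2$ give the bound on cosines.

If $\alpha=1$ or $\mu=0$, then $\beta\equiv0$ by D.2. Hence $\|B(t)\|^2=d\|\mathcal E\|^2=O_{\mathbb P}(1+d\sqrt{d/n})$, which proves the last statement. ∎
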